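# Mileage of Frequency-Varying Optimization: A Tight Cube-Root Law for Prices Affine in Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-Varying Optimization (FVO) steers the assets of an Aggregated Response Unit (ARU) onto an optimal trajectory that moves with grid frequency. We determine how long this trajectory can be, and hence how much mileage an exact tracking algorithm must spend, when each cost is a fixed smooth strongly convex function plus a price term affine in frequency. Over a monotone frequency sweep in which no asset saturates, the worst-case ratio of mileage to net displacement is $\Theta(\min\{n,\kappa^{1/3}\})$. Here $n$ is the number of assets and $\kappa$ bounds the condition number of each cost. With saturation allowed, a second tight cube-root bound holds in terms of the strong convexity constants. The lower bounds come from an explicit ARU with equal ratings and smooth, non-quadratic costs. If its assets have time constant $\tau$ and respect their input limits, exact tracking requires the sweep to last $\Omega(n^2\tau)$. Accepting a normalized cost gap $\varepsilon\le1$ reduces the mileage to $O(\varepsilon^{-1/3})$ times the total power range, independently of $n$ and $\kappa$.

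**Index Terms.** Frequency-varying optimization, fast frequency response, mileage, lower bounds.

## I. Introduction

Fast frequency response is increasingly supplied by fleets of batteries acting as one Aggregated Response Unit (ARU). The contract fixes the total response as a function of frequency and leaves its division to the aggregator. Xu, Wan, and Parisio [1] model this division as a Frequency-Varying Optimization (FVO) problem, in which both the required quantity and the costs may depend on frequency. They pose two Tracking of the Optimal Trajectory problems, TOT-1 without asset lag and TOT-2 with it. Both ask for zero tracking error after a fixed time.

An exact tracker goes wherever the optimizer goes. Its *mileage*, the total distance traveled by the asset outputs, therefore cannot be lowered by any choice of algorithm or gains. With frequency-independent costs, every asset moves one way during a monotone frequency event, and the mileage equals the change in the required quantity.

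This paper studies the simplest frequency dependence allowed in [1]: each asset faces a price that is affine in frequency. Frequency-linked pricing goes back at least to [2]. Three questions arise:

- How much back-and-forth motion can one monotone event induce in the optimal trajectory?
- What limits does this place on every solution of TOT-1 and TOT-2?
- How much of the motion can be avoided by giving up exact optimality?

In online and time-varying optimization, the drift or path length of the optimizer usually enters the analysis as a given parameter [3], [4]. The sensitivity formula in [1, Theorem 1] yields an estimate of this length that is linear in the inverse strong convexity constants. In [5], path lengths are bounded in terms of conditioning, but for gradient descent on a fixed function. In [6], solution paths of parametric quadratic programs are measured by their number of pieces.

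The closest earlier work concerns halving lines of $N$ points in the plane, whose link with parametric optimization is well known [7]. The $O(N^{3/2})$ upper bound of [8], [9] was improved to $O(N^{4/3})$ in [10], and a further power saving is reported in [11]. In [12], the bound is shown to be linear for points on a fixed number of convex curves. Tóth [13] and Nivasch [14] obtain $Ne^{\Omega(\sqrt{\log N})}$ halving lines by repeatedly inserting a point near the middle of each halving segment; see also [15].

We borrow two ideas from this literature. Our upper bounds adapt the cut counting and the separation of short and long edges in [8], [9]. Our construction adapts midpoint insertion. After $k$ steps, the points in [14], [15] lie on $2^k+1$ parallel lines, so nearly linear growth in the number of assets is already implicit there for step-shaped supply curves. Such curves violate the strong convexity assumed in [1]. Our main contribution is the exact order of growth when curvature is controlled:

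- For monotone sweeps without saturation, the worst-case ratio of mileage to net displacement is $\Theta(\min\{n,\kappa^{1/3}\})$. With saturation, the linear estimate from [1] improves to a tight cube-root bound. For a constant required quantity and unrestricted $\kappa$, the supremum of the ratio is exactly $n-1$.
- For an explicit ARU with equal ratings and smooth, non-quadratic costs, every exact tracker spends $\Omega(n)$ times the delivered quantity in mileage. Under the lag and input limits of TOT-2, it also needs the event to last $\Omega(n^2\tau)$, even if it knows the future.
- The unsaturated law also holds for *frequency-independent* costs when one network constraint, with coefficients in $[1/2,1]$, binds throughout the sweep.
- A normalized cost gap $\varepsilon\le1$ permits exact delivery with mileage $O(\varepsilon^{-1/3})$ times the total power range. No bound polylogarithmic in $1/\varepsilon$ is possible.

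Section II sets up the problem. Sections III and IV prove the upper and lower bounds, and Section V applies them. Section VI concludes, and Section VII contains the deferred proofs.

## II. Preliminaries

### A. Problem Setup

Asset $i\in\{1,\dots,n\}$ delivers a quantity $x_i$ in a compact interval $\Omega_i$. The ARU must deliver $h(\Delta\omega_0)c_{agg}$ in total, where $\Delta\omega_0$ is the frequency deviation, $h$ is the monotone delivery curve, and $c_{agg}$ is the contracted quantity.

A *sweep* is a monotone passage of $\Delta\omega_0$ through an interval. We rescale this interval affinely to $\theta\in[0,1]$, oriented so that the required quantity $d(\theta)$ is continuous and nondecreasing. With prices affine in frequency, the problem of [1] takes the following form.

> **Problem FVO-1 along a sweep**
> $$\min_{x}\ \sum_{i=1}^n\big[g_i(x_i)+s_i\theta x_i\big]\quad\text{s.t.}\quad\sum_{i=1}^n x_i=d(\theta),\qquad x_i\in\Omega_i .$$

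The price sensitivities $s_i$ are arbitrary real numbers.

**Assumption 1.** Each $g_i$ is twice continuously differentiable, with $0<\mu_i\le g_i''\le L_i$ on $\Omega_i$.

**Assumption 2.** For each $\theta$, some point of $\prod_i\mathrm{Int}(\Omega_i)$ has coordinate sum $d(\theta)$.

These are Assumptions 1–2 of [1] for the present costs. An *instance* is a problem satisfying both, and $x^\star(\theta)$ is its unique optimizer. An instance is *unsaturated* if $x_i^\star(\theta)\in\mathrm{Int}(\Omega_i)$ for all $i$ and $\theta$. Put
$$\kappa=\max_i\frac{L_i}{\mu_i},\qquad S=\max_i s_i-\min_i s_i,\qquad R=S\sum_i\frac1{\mu_i}.$$
The number $\kappa$ compares each cost only with itself, so different assets may have very different curvatures.

### B. Terminology and Basics

We write $a^\pm=\max\{\pm a,0\}$. On trajectories, a prime denotes differentiation in $\theta$ and a dot denotes differentiation in time.

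**Definition 1.** The *mileage* of $x:[0,1]\to\mathbb R^n$ is
$$M(x)=\sup_{0=\theta_0<\dots<\theta_N=1}\ \sum_{l=1}^N\|x(\theta_l)-x(\theta_{l-1})\|_1 .$$
Let $M^\star=M(x^\star)$. The *net displacement* is $D=\|x^\star(1)-x^\star(0)\|_1$, and the change in the required quantity is $Q=d(1)-d(0)$. Clearly $0\le Q\le D\le M^\star$.

**Definition 2.** The *supply curve* of asset $i$ is $\varphi_i(u)=\arg\min_{x\in\Omega_i}[g_i(x)-ux]$.

**Lemma 1.** For each $\theta$ there is a price $\pi(\theta)$ with $\sum_i\varphi_i(\pi(\theta)-s_i\theta)=d(\theta)$. Any such price gives $x_i^\star(\theta)=\varphi_i(\pi(\theta)-s_i\theta)$. For $\theta_1<\theta_2$ and $v=(\pi(\theta_2)-\pi(\theta_1))/(\theta_2-\theta_1)$,
$$x_i^\star(\theta_2)-x_i^\star(\theta_1)=\rho_i(v-s_i)(\theta_2-\theta_1)\tag{1}$$
for some $\rho_i\in[0,1/\mu_i]$. If both outputs are interior, we may take $\rho_i\ge1/L_i$.

*Proof.* The curve $\varphi_i$ is the inverse of $g_i'$, extended by constants. It is continuous and onto $\Omega_i$, so the price exists by the intermediate value theorem. The resulting point is feasible and minimizes the Lagrangian, so it is optimal. In (1), $\rho_i$ is a difference quotient of $\varphi_i$, and its bounds follow from Assumption 1. If $v=s_i$, any $\rho_i$ will do. ∎

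## III. Mileage of the Optimal Trajectory

### A. A Weighted Mileage Inequality

Fix a partition of $[0,1]$, and let $z$ interpolate $x^\star$ linearly between the partition points. By Lemma 1,
$$z_i'=\rho_i(v-s_i),\qquad\sum_i z_i'\ge0,\tag{2}$$
where $\rho_i$ and $v$ are piecewise constant. It suffices to bound $M(z)=\int_0^1\sum_i|z_i'|\,d\theta$ uniformly over partitions, so no differentiability of $x^\star$ is needed. Let $I(a,b)$ be the closed interval with endpoints $a$ and $b$.

**Lemma 2.** For every Borel measure $\nu$ on $\mathbb R$ of total mass at most one,
$$\int_0^1\sum_i|z_i'|\,\nu\big(I(v,s_i)\big)\,d\theta\le2D .$$

*Proof.* Let $\psi(s)=\nu((-\infty,s))+\frac12\nu(\{s\})$. This function is nondecreasing, takes values in $[0,1]$, and satisfies $|\psi(a)-\psi(b)|\ge\frac12\nu(I(a,b))$ for $a\ne b$. The two parts of (2) give, in turn,
$$\tfrac12\sum_i|z_i'|\,\nu(I(v,s_i))\le\sum_i z_i'\,\big(\psi(v)-\psi(s_i)\big)\le\sum_i z_i'\,\big(1-\psi(s_i)\big).$$
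The coefficients on the right are constants in $[0,1]$, so its integral is at most $D$. ∎

Given $\nu$ and $\eta>0$, call asset $i$ *near* at $\theta$ if $\nu(I(v(\theta),s_i))\le\eta$, and *far* otherwise. Then
$$\int_0^1\sum_{i\text{ far}}|z_i'|\,d\theta\le\frac{2D}{\eta},\qquad\nu\big(\{s_i:i\text{ near}\}\big)\le2\eta.\tag{3}$$
The first inequality follows from Lemma 2. For the second, the near sensitivities on each side of $v$ lie in one interval of measure at most $\eta$.

### B. Upper Bounds

**Theorem 1.** Under Assumptions 1–2:

(a) $M^\star\le(n-1)D+nQ\le(2n-1)D$.

(b) $M^\star\le Q+6D^{2/3}R^{1/3}$.

(c) If the instance is unsaturated, then $M^\star\le17\kappa^{1/3}D$.

*Proof.* **(a)** Order the assets so that $s_1\le\dots\le s_n$, and let $X_j=\sum_{i\le j}z_i$, with $X_0=0$. If $s_j\le v$, every term of $X_j'$ is nonnegative. Otherwise $z_i'\le0$ for all $i>j$, so $X_j'\ge X_n'\ge0$. Thus every $X_j$ is nondecreasing. Its increase is at most
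$$\sum_i\big(x_i^\star(1)-x_i^\star(0)\big)^+=(D+Q)/2,$$
and the increase of $X_n$ is $Q$. Since $|z_j'|\le X_j'+X_{j-1}'$, we get $M(z)\le(n-1)(D+Q)+Q$.

In particular, $D=0$ implies $M^\star=0$. Assume $D>0$ from now on.

**(b)** If $S=0$, all $z_i'$ are nonnegative and $M(z)=Q$. Let $S>0$, and put $w_i=1/\mu_i$ and $W=\sum_iw_i$. Let $\nu$ place mass $w_i/(2W)$ at each $s_i$ and spread mass $1/2$ uniformly over $[s_1,s_n]$.

When $v\notin[s_1,s_n]$, all $z_i'$ have the same sign, so these values of $\theta$ contribute at most $Q$ to $M(z)$. When $v\in[s_1,s_n]$, each near asset has $|v-s_i|\le2\eta S$, and (3) gives $\sum_{\text{near}}w_i\le4\eta W$. Hence $\sum_{\text{near}}|z_i'|\le8\eta^2R$, and
$$M(z)\le Q+2D/\eta+8\eta^2R.$$
Choose $\eta=\frac12(D/R)^{1/3}$.

**(c)** Now put $w_i=1/L_i$, so that $w_i\le\rho_i\le\kappa w_i$. Relation (2) is preserved when a constant is added to $v$ and all $s_i$. It is also preserved when $z$ is multiplied by $\alpha>0$, $(v,s)$ by $\beta>0$, and $(\rho,w)$ by $\alpha/\beta$. We may therefore assume that $D=1$, that $\sum_iw_i=1$, and that $0$ is a median of the $s_i$ under the weights $w_i$.

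We need two estimates. First, apply (1) to the pair $\theta=0,1$, with corresponding slope $\bar v$. A median minimizes the mean absolute deviation, so
$$\sum_iw_i|s_i|\le\sum_iw_i|\bar v-s_i|\le D=1.\tag{4}$$
Second, apply Lemma 2 with a unit mass at $0$. The assets with $s_iv\le0$ have total weight at least $1/2$, and each satisfies $0\in I(v,s_i)$ and $|z_i'|\ge w_i|v|$. Therefore
$$\int_0^1|v|\,d\theta\le4.\tag{5}$$

Now let $\nu$ consist of a mass $\frac14w_i(1+|s_i|)$ at each $s_i$, together with the density $\frac14(1+|s|)^{-2}$ on $\mathbb R$. By (4), its total mass is at most one. Direct integration gives
$$\int_{I(a,b)}\frac{ds}{(1+|s|)^2}\ge\frac{|a-b|}{(1+|a|)(1+|b|)}.$$
Thus each near asset satisfies $|v-s_i|\le4\eta(1+|v|)(1+|s_i|)$. By (3), $\sum_{\text{near}}w_i(1+|s_i|)\le8\eta$. It follows that
$$\sum_{i\text{ near}}|z_i'|\le32\kappa\eta^2(1+|v|).$$
Using (3) and (5), we obtain $M(z)\le2/\eta+160\kappa\eta^2$. The choice $\eta=\kappa^{-1/3}/5$ gives $M(z)\le16.4\,\kappa^{1/3}$. ∎

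**Remark 1.** Estimating the sensitivity formula of [1, Theorem 1] pointwise gives $M^\star\le Q+R$. Part (b) improves the dependence on $R$ to a cube root, since $D$ never exceeds the total power range.

**Remark 2.** Some restriction on the frequency dependence is necessary. Take two assets with $\Omega_i=[-2,2]$, costs $x^2/2\pm x\sin(N\theta)$, and $d=0$. Then $\kappa=1$ and $D\le2$, but the mileage is unbounded in $N$.

## IV. Worst-Case Design

### A. Design of the Price and the Supply Curves

The plan is to pass power along a chain of about $m$ *relay* assets with sensitivities $1,2,\dots,m-1$. While the price has slope $j+\frac12$, asset $j+1$ hands its output to asset $j$. These two assets should then be on steep parts of their supply curves, and the other relays on shallow parts.

The difficulty is that a supply curve is fixed. It sees only $\pi(\theta)-j\theta$ and cannot react to the slope of the price. The next lemma provides a price for which this value almost determines whether asset $j$ should be working.

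**Lemma 3.** Let $m=2^k$ with $k\ge1$, and let $b\ge2$ be even. There are a continuous function $\pi$ on $[0,1]$ with $\pi(0)=0$, and locally finite unions of intervals $E_1,\dots,E_{m-1}\subset\mathbb R$, with the following properties. Write $v=\pi'$.

(i) The function $\pi$ is linear on each of the $b^k$ equal subintervals of $[0,1]$. Its slope takes each of the values $\frac12,\frac32,\dots,m-\frac12$ on a set of length $1/m$.

(ii) If $|v(\theta)-j|=\frac12$, then $\pi(\theta)-j\theta\in E_j$.

(iii) The set of $\theta$ with $|v(\theta)-j|>\frac12$ and $\pi(\theta)-j\theta\in E_j$ has length at most $2/b$.

(iv) Each $E_j$ meets each of $[-m,0]$ and $[0,m]$ in length at most $m/(2b)$.

*Proof.* See Appendix A. ∎

Define the piecewise linear functions
$$\chi_j(u)=\int_0^u\mathbf 1_{E_j}(w)\,dw,\qquad y_j(\theta)=\chi_j(\pi(\theta)-j\theta).$$
Then $y_j'=(v-j)\mathbf 1_{E_j}(\pi-j\theta)$ almost everywhere. Since $|\pi-j\theta|\le m$, property (iv) gives
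$$|y_j|\le m/(2b).\tag{6}$$
The contributions of neighboring relays in (ii) cancel. Hence, for $1\le J\le m-1$, property (iii) gives
$$\sum_{j=1}^Jy_j'=\tfrac12\mathbf 1_{\{v=J+1/2\}}-\tfrac12\mathbf 1_{\{v=1/2\}}+e_J,\qquad\int_0^1|e_J|\,d\theta\le\frac{2m^2}{b}.\tag{7}$$

**Lemma 4.** Let $\varphi_i:\mathbb R\to\mathbb R$ have all difference quotients in $[\alpha,\beta]\subset(0,\infty)$, and let $\pi$ be continuous. Suppose that the outputs $\hat x_i(\theta)=\varphi_i(\pi(\theta)-s_i\theta)$ sum to $d(\theta)$ and stay in $\mathrm{Int}(\Omega_i)$. For every $\zeta>0$, there is an unsaturated instance with the same $s_i,\Omega_i,d$ and with $C^\infty$ costs such that $1/\beta\le g_i''\le1/\alpha$ and $\|x^\star(\theta)-\hat x(\theta)\|_\infty\le\zeta$ for all $\theta$.

*Proof.* See Appendix B. ∎

### B. Lower Bounds

**Theorem 2.** Let $m=2^k\ge2$, $n=3m-1$, and $d(\theta)=Q\theta$ with any $Q\in[0,m^2]$. Put $\delta=2^{-(3k^2+k+1)}$ and $\theta_l=2\delta l$ for $0\le l\le1/(2\delta)$. There is an instance with $C^\infty$ costs and
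$$\Omega_i=[-14m,14m],\qquad\mu_i=\frac1{2m^3},\qquad L_i=1,\qquad S=3m,$$
such that $|x_i^\star|\le7m$ and $3m^2\le D\le10m^2$. Every trajectory with $\|x(\theta_l)-x^\star(\theta_l)\|_\infty\le\delta$ for all $l$ satisfies
$$\sum_l\|x(\theta_l)-x(\theta_{l-1})\|_\infty\ge\frac{m^3}{4}.\tag{8}$$
In particular, $M^\star\ge m^3/4$.

*Proof.* Apply Lemma 3 with $b=2m^3$, so that $b^{-k}=2\delta$.

**Relays.** For $1\le j\le m-1$, set $s_j=j$ and $\varphi_j(u)=u+m^3\chi_j(u)$. The slopes lie in $[1,1+m^3]$. By (6), the output $\hat x_j=\pi-j\theta+m^3y_j$ satisfies $|\hat x_j|\le5m/4$. For the total relay output $Z=\sum_{j<m}\hat x_j$, we have
$$|Z'|\le(m-1)m(1+m^3)\le m^5,$$
and (7) gives
$$\int_0^1|Z'|\,d\theta\le m^2+m^3\Big(\frac1m+\frac{2m^2}{b}\Big)=3m^2.$$

**Balancing assets.** Add $m$ rising assets with sensitivity $-m$ and $m$ falling assets with sensitivity $2m$. Start their outputs at zero and prescribe
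$$\hat x_{\rm rise}'=2m+\frac{Q+(Z')^-}{m},\qquad\hat x_{\rm fall}'=-2m-\frac{(Z')^+}{m}.$$
All $3m-1$ outputs then sum to $Q\theta$.

A rising asset sees the argument $\pi+m\theta$, whose slope lies in $[m,2m]$. A falling asset sees $\pi-2m\theta$, whose slope lies in $[-2m,-m]$. Both arguments are strictly monotone, so the prescribed outputs define supply curves. Their slopes lie between $1$ and
$$(2m+m+m^4)/m=m^3+3\le2m^3.$$
Extend these curves to $\mathbb R$ with slope one.

Each balancing output has magnitude at most $6m$. Their displacements sum to $4m^2+Q+\int_0^1|Z'|\,d\theta$, which lies in $[4m^2,8m^2]$. The relays add at most $5m^2/4$.

**Smoothing.** Apply Lemma 4 with $[\alpha,\beta]=[1,2m^3]$ and $\zeta=\delta\le1/32$. The displacement changes by at most $2n\delta<m^2/2$. This gives the stated bounds on $x^\star$ and $D$.

**Mileage.** On each interval $[\theta_{l-1},\theta_l]$, some relay $j$ has $|v-j|=\frac12$. By Lemma 3(ii), $\hat x_j$ changes there by $(1+m^3)\delta$ in absolute value. The trajectory $x$ is within $2\delta$ of $\hat x$ at both endpoints. Hence $x_j$ changes by at least $(m^3-3)\delta\ge m^3\delta/2$. Summing over the $1/(2\delta)$ intervals proves (8). ∎

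These instances have $R\le18m^5$ and $R/D=\Theta(m^3)$, and they satisfy $M^\star\ge D^{2/3}R^{1/3}/49$. Taking $Q=0$ shows that Theorem 1(b) is tight up to a constant for arbitrarily large $R/D$.

**Theorem 3.** Let $n\ge2$ and $\kappa\ge1$.

(a) Let $\Gamma(n,\kappa)$ be the supremum of $M^\star/D$ over unsaturated instances with $n$ assets, condition numbers at most $\kappa$, and $D>0$. Then
$$\frac1{240}\min\{n,\kappa^{1/3}\}\le\Gamma(n,\kappa)\le\min\{2n-1,\ 17\kappa^{1/3}\}.$$
The lower bound is already met by an instance with $Q=0$.

(b) The supremum of $M^\star/D$ over all instances with $n$ assets, $Q=0$, and $D>0$ is exactly $n-1$.

*Proof.* The upper bounds are in Theorem 1.

**(a)** If $n<5$ or $\kappa<16$, the lower bound follows from $M^\star\ge D$. Otherwise, let $m\ge2$ be the largest power of two with $3m-1\le n$ and $2m^3\le\kappa$. By maximality, $m\ge\min\{n,\kappa^{1/3}\}/6$. Theorem 2 with $Q=0$ gives $M^\star/D\ge m/40$.

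To obtain exactly $n$ assets, split one asset into $N=n-3m+2$ copies, each with cost $g_i(Nx)/N$, range $\Omega_i/N$, and sensitivity $s_i$. Each copy has supply curve $\varphi_i/N$. Thus $M^\star$, $D$, and the condition numbers are unchanged.

**(b)** For $n=2$, use $M^\star\ge D$. For $n\ge3$, fix a power of two $m\ge n-1$, and let $b\to\infty$ through even integers in Lemma 3. Use relays $j=1,\dots,n-2$ with $s_j=j$ and $\varphi_j(u)=u/b+m\chi_j(u)$.

Each relay has mileage at least $m\cdot\frac12\cdot\frac2m=1$ by Lemma 3(i)–(ii). Its displacement tends to zero by (6). For the total relay output $Z$, equation (7) with $J=n-2$ gives $\int_0^1(Z')^\pm\,d\theta\to\frac12$.

Add one rising and one falling asset, with sensitivities $-m$ and $2m$, zero initial outputs, and
$$\hat x_{\rm rise}'=1/b+(Z')^-,\qquad\hat x_{\rm fall}'=-1/b-(Z')^+.$$
As before, these outputs define supply curves whose slopes, for each $b$, are bounded and bounded away from zero. All outputs sum to zero. The displacement of $\hat x$ tends to $1$, and $\liminf M(\hat x)\ge(n-2)+1$.

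For each $b$, the trajectory $\hat x$ has finitely many linear pieces. Lemma 4, with wide ranges and sufficiently small $\zeta$, therefore loses arbitrarily little in the ratio. ∎

**Remark 3.** The costs in Theorem 2 are not quadratic. They satisfy Assumptions 1–2 of [1], but not the constant-curvature Assumption 3 used there for the second algorithm. The individual cycles are also shallow: the tolerance $\delta$ is $2^{-\Theta(\log^2n)}$. Section V-C examines larger tolerances.

## V. Case Studies

All three studies are analytical.

### A. Case Study: TOT-1 and TOT-2

In [1], Problem TOT-1 uses the dynamics $\dot x_i=u_i$. Problem TOT-2 uses $\tau_i\dot x_i=r_i-x_i$, with $r_i,x_i\in\Omega_i$.

**Corollary 1.** Take the instance of Theorem 2 with $Q=m^2$. Let $\theta(t)$ move continuously from $0$ to $1$ during an event of duration $T_e$, with any time profile. Suppose a controller, possibly knowing the future, keeps $\|x(t)-x^\star(\theta(t))\|_\infty\le\delta$ throughout the event.

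(a) Under the TOT-1 dynamics, $\int\sum_i|u_i|\,dt\ge nQ/12$ over the event.

(b) Under the TOT-2 dynamics with all $\tau_i\ge\tau$, we have $T_e\ge n^2\tau/1008$.

*Proof.* Apply (8) at the first times when $\theta(t)$ reaches the points $\theta_l$. For (a), use $m^3/4=mQ/4$ and $n<3m$. For (b), the constraints give $|\dot x_i|\le28m/\tau$, so $28mT_e/\tau\ge m^3/4$. ∎

If a shorter event begins after the maximum delivery time, TOT-2 therefore has no solution for this ARU. This happens although the optimal trajectory stays in the middle half of every power range.

**Remark 4.** The order $n^2\tau$ is the most that the input limits can force for every time profile in this setting. Suppose that $\Omega_i=[-P,P]$, $\tau_i=\tau$, and $|x_i^\star|\le P/2$. Theorem 1(a) gives $M^\star\le2n^2P$. Traversing the trajectory at $\ell_1$-speed $P/(2\tau)$ takes at most $4n^2\tau$ and keeps the measurable input $r_i=x_i+\tau\dot x_i$ in $\Omega_i$. For frequency-independent costs, $M^\star=Q\le nP$, and the same argument gives $2n\tau$.

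### B. Case Study: Fixed Costs on a Constrained Feeder

Distribution-level ARUs are named in [1] as a direction for further work. In the linearized feeder model [16], an upper voltage limit adds a linear constraint to the problem.

> **Problem FVO-V**
> $$\min_x\ \sum_ig_i(x_i)\quad\text{s.t.}\quad\sum_ix_i=d(\theta),\qquad\sum_iq_ix_i\le V,\qquad x_i\in\Omega_i .$$

Here the costs do not depend on frequency. We assume $q_i\in[1/2,1]$.

**Corollary 2.** Consider Problem FVO-V with $n\ge2$ assets satisfying Assumption 1 and condition numbers at most $\kappa$. Let $\Gamma_V(n,\kappa)$ be the supremum of $M^\star/D$ over unsaturated sweeps with $D>0$ on which the network constraint is always active. Then
$$\frac1{480}\min\{n,\kappa^{1/3}\}\le\Gamma_V(n,\kappa)\le2\min\{n-1,\ 17\kappa^{1/3}\}.$$

*Proof.* We use the variables $\xi_i=q_ix_i$, for which $\frac12\|x\|_1\le\|\xi\|_1\le\|x\|_1$.

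**Upper bound.** Fix a partition and discard points that repeat a value of $d$. Let $x^l$ be the optimizers at the remaining values $d_0<\dots<d_N$. Since the constraints are linear, there is a multiplier $\gamma_l$ such that $x^l$ uniquely minimizes $\sum_i[g_i(x_i)-\gamma_lx_i]$ subject to $\sum_iq_ix_i=V$ and $x_i\in\Omega_i$.

Adding the optimality inequalities for consecutive points gives $(\gamma_l-\gamma_{l-1})(d_l-d_{l-1})>0$, so the $\gamma_l$ increase. In the variables $\xi$, the $x^l$ are thus successive points on the optimal trajectory of an instance of FVO-1. This instance has a rescaled $\gamma$ as its sweep parameter, $Q=0$, and the same condition numbers. The proof of Theorem 1 uses interiority only at the partition points, so parts (a) and (c) apply. Returning to $x$ costs a factor of at most two.

**Lower bound.** Take the instance of Theorem 3(a) with $Q=0$. Denote its costs by $G_i$, its optimizer by $\xi(\theta)$, its price by $\pi$, and its constant total by $V$. Here $S>0$. Put $\bar s=S+\max_is_i$ and
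$$q_i=\frac{S}{\bar s-s_i}\in[\tfrac12,1],\qquad g_i(x)=G_i(q_ix)-Kq_ix,$$
where $K>\max_\theta(\pi(\theta)-\bar s\theta)$. Divide each range by $q_i$. Since $G_i'(\xi_i)=\pi-s_i\theta$, the point $x_i=\xi_i/q_i$ satisfies
$$g_i'(x_i)=S\theta-q_i(K+\bar s\theta-\pi).$$
These are the optimality conditions of FVO-V, with a positive network multiplier and required quantity $d=\sum_ix_i=(\bar sV-\sum_is_i\xi_i)/S$.

By (1) and the constancy of $\sum_i\xi_i$,
$$d(\theta_2)-d(\theta_1)=\frac{\theta_2-\theta_1}{S}\sum_i\rho_i(v-s_i)^2>0.$$
So $d$ is continuous and strictly increasing, as a sweep requires. The condition numbers are unchanged, and the ratio $M^\star/D$ falls by at most a factor of two. ∎

### C. Case Study: Inexact Tracking

Return to FVO-1 with $S>0$. Let $c_i$ be the length of $\Omega_i$ and $C=\sum_ic_i$. Call a trajectory *$\varepsilon$-optimal* if, for every $\theta$, it meets all constraints exactly and its cost is within $\varepsilon SC$ of the optimum.

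**Corollary 3.**

(a) For every $\varepsilon>0$, every instance has an $\varepsilon$-optimal trajectory with mileage at most $Q+3\varepsilon^{-1/3}C$.

(b) For every sufficiently small $\varepsilon$, there is an instance in which each $\varepsilon$-optimal trajectory has mileage at least $2^{\sqrt{\log_2(1/\varepsilon)/6}-12}\,C$.

*Proof.* **(a)** Add $(4\varepsilon S/c_i)(x_i-\bar x_i)^2$ to each cost, where $\bar x_i$ is the midpoint of $\Omega_i$. The added terms sum to a value in $[0,\varepsilon SC]$, so the new optimizer is $\varepsilon$-optimal. The new instance has $R\le C/(8\varepsilon)$ and $D\le C$. Apply Theorem 1(b).

**(b)** Use Theorem 2 with $k=\lfloor\sqrt{\log_2(1/\varepsilon)/6}\rfloor-2$. Then $S=3m$ and $C\le84m^2$. By strong convexity, an $\varepsilon$-optimal trajectory satisfies
$$\|x-x^\star\|_\infty^2\le4m^3\varepsilon SC\le2^{10+6k-6(k+2)^2}\le\delta^2.$$
By (8), its mileage is at least $m^3/4\ge mC/336$. The claim follows from $m\ge2^{\sqrt{\log_2(1/\varepsilon)/6}-3}$. ∎

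## VI. Conclusions

For prices affine in frequency and monotone sweeps without saturation, the worst-case mileage of exact FVO tracking is $\Theta(\min\{n,\kappa^{1/3}\})$ times the net displacement. This is a property of the optimal trajectory, so it applies to every exact tracking algorithm. One binding network constraint with comparable coefficients produces the same law with fixed costs. Regularization keeps delivery exact and bounds the mileage per unit of power range independently of $n$ and $\kappa$, at the expense of a cost gap $\varepsilon$. The two bounds in Corollary 3 do not match, and the sharp dependence on $\varepsilon$ is not determined here.

## VII. Appendix

### A. Proof of Lemma 3

**The price.** For $0\le l\le k$, divide $[0,1]$ into $b^l$ equal *cells of level $l$*. Each cell of level $l<k$ has $b$ children. Put $a_l=m2^{-l-1}$ and $H_l=a_lb^{-l}$, so that $H_{l-1}=2bH_l$. Define a sum of triangle waves, of Takagi–van der Waerden type, by
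$$\pi_0(\theta)=a_0\theta,\qquad\pi_l(\theta)=\pi_{l-1}(\theta)+H_l\operatorname{dist}(b^l\theta,2\mathbb Z),\qquad\pi=\pi_k.$$
Let $v_l=\pi_l'$. Because $b$ is even, $\pi_l$ and $\pi_{l-1}$ agree at the endpoints of each cell of level $l-1$. On the children of that cell, $v_l$ alternates between $v_{l-1}+a_l$ and $v_{l-1}-a_l$, starting with the former.

By induction, $v_l$ takes each odd multiple of $a_l$ in $(0,m)$ on a set of length $2^{-l}$. Since $a_k=\frac12$, this proves (i). Summing the remaining waves gives
$$0\le\pi-\pi_l\le2H_{l+1}=H_l/b.\tag{9}$$

**The sets.** Fix $j$. It is an odd multiple of $a_p$ for a unique $p\in\{0,\dots,k-1\}$. Put $U_l=\pi_l-j\theta$ and
$$A=H_p\mathbb Z+[0,H_{p+1}],\qquad B_l=4H_l\mathbb Z+[3H_l,4H_l],\qquad E_j=A\cap\bigcap_{l=p+2}^kB_l.$$
The set $A$ has density $1/(2b)$, and $m$ is a multiple of its period $H_p$. This proves (iv).

**Aligned cells.** Call a cell of level $p$ *aligned* if $v_p=j$ on it. Call a cell of level $l>p$ *aligned* if $|v_l-j|=a_l$ on it. All children of an aligned cell of level $p$ are aligned.

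The parent of an aligned cell of level $l>p$ is also aligned. Indeed, on the parent, $|v_{l-1}-j|\le2a_l=a_{l-1}$. Moreover, $v_{l-1}-j$ is an even multiple of $a_{l-1}$ if $l-1=p$, and an odd multiple otherwise.

**Proof of (ii).** We claim that, for $l>p$, the function $U_l$ maps each aligned cell of level $l$ linearly onto an interval
$$[y,y+H_l]\subset A\cap\bigcap_{r=p+2}^{l}B_r,\qquad y\in H_l\mathbb Z.$$

The slopes of $U_p$ are multiples of $a_p$, and $U_p(0)=0$. So $U_p$ takes values in $H_p\mathbb Z$ at the endpoints of all cells of level $p$. On an aligned cell it equals a constant $y\in H_p\mathbb Z$, and $U_{p+1}$ maps each child onto $[y,y+H_{p+1}]\subset A$. This proves the claim for $l=p+1$.

Now let $l\ge p+2$, and consider an aligned parent with image $[y,y+H_{l-1}]$. Both endpoints lie in $4H_l\mathbb Z$, because $b$ is even.

- If $U_{l-1}$ increases on the parent, then $U_l$ starts at $y$ and has increments $3H_l,H_l,3H_l,H_l,\dots$ on the children.
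- If $U_{l-1}$ decreases on the parent, then $U_l$ starts at $y+H_{l-1}$ and has increments $-H_l,-3H_l,-H_l,-3H_l,\dots$.

In both cases $U_l$ stays within the image of the parent. The aligned children map onto components of $B_l$, and the other children map onto the closures of the gaps of $B_l$. This proves the claim. Its case $l=k$ is (ii).

**Proof of (iii).** Ignore the finitely many cell endpoints. A point with $|v-j|>\frac12$ lies in a unique non-aligned cell of smallest level $l\ge p$. These cells have disjoint interiors, and $l=p+1$ cannot occur.

If $l=p$, then $U_p$ runs linearly through a positive whole number of periods of $A$. By (9), $U_k\in A$ requires
$$U_p\in H_p\mathbb Z+[-H_p/b,\ H_p/(2b)].$$
This holds on at most a fraction $3/(2b)$ of the cell.

If $l\ge p+2$, the parent is aligned, so $U_l$ runs linearly through a gap of $B_l$ of length $3H_l$. By (9), $U_k\in B_l$ requires $U_l$ to be within $H_l/b$ of the top of this gap. This holds on at most a fraction $1/(3b)$ of the cell.

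Summing over these cells proves (iii). ∎

### B. Proof of Lemma 4

Convolve each $\varphi_i$ with a smooth probability density of small support. The resulting $\tilde\varphi_i$ is smooth and has derivative in $[\alpha,\beta]$. Since $\varphi_i$ is Lipschitz, we can ensure $\sup|\tilde\varphi_i-\varphi_i|\le\sigma$ for any prescribed $\sigma>0$. Define $g_i$ by $g_i'=\tilde\varphi_i^{-1}$, so that $1/\beta\le g_i''\le1/\alpha$.

The function $u\mapsto\sum_i\tilde\varphi_i(u-s_i\theta)$ has slope at least $n\alpha$, and at $u=\pi(\theta)$ it is within $n\sigma$ of $d(\theta)$. It therefore equals $d(\theta)$ at a price within $\sigma/\alpha$ of $\pi(\theta)$. The corresponding outputs differ from $\hat x_i(\theta)$ by at most $\sigma(1+\beta/\alpha)$.

For small $\sigma$, this difference is at most $\zeta$, and by compactness all outputs remain interior. Thus Assumption 2 holds, and the outputs are optimal by Lemma 1. ∎
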